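# Optimal constants and large-window bounds for Poisson approximation of pixel models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Baddeley et al. (2010) bounded the Barbour–Brown distance between a Poisson process and a point process whose pixel presence indicators are independent. Their bound has four terms, with coefficients 2, 1, 1 and 6.5. Under the same assumption, we show that all four coefficients can be taken equal to 1, and that none can be lowered. We also give upper and lower bounds whose remainder does not accumulate over the window. As an application, consider spatial logistic regression on growing planar windows $W$, with bounded Lipschitz covariates averaged over shrinking square pixels that hold at most one point each. Its distance from the loglinear Poisson process tends to zero if and only if the pixel diameter is $o(|W|^{-1/4})$.

## 1. Introduction

This paper concerns the accuracy of replacing a pixel model by a Poisson point process. A pixel model, such as spatial logistic regression, declares that different pixels are occupied independently. It is silent about the number and positions of the points within an occupied pixel.

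Baddeley et al. [1, Theorem 3] showed that this is enough for an explicit error bound. Let a point process $\boldsymbol X$ have $N_j$ points in pixel $S_j$, and let the events $\{N_j>0\}$ be independent, with probabilities $p_j$. If the pixels have diameter at most $\delta$, then for any finite measure $\boldsymbol\lambda$,

$$
d_2(\mathscr L(\boldsymbol X),\mathrm{Pois}(\boldsymbol\lambda))\le 2\delta+\mathbb P\{\exists j:N_j>1\}+\sum_j|\boldsymbol\lambda(S_j)-p_j|+6.5\max_jp_j. \tag{1}
$$

Here $d_2$ is the metric of Barbour and Brown [2].

The last term is the cost of replacing Bernoulli variables by Poisson variables. It comes from Stein's method, through the estimate $\min(1,6.5/\sum_jp_j)\sum_jp_j^2$; see [1, (74)] and, for the development of such estimates, [16, 5, 17]. More is known about the total count alone. Barbour and Hall [3] proved a total variation bound that is at most $\max_jp_j$, and Dümbgen and Wellner [7] bounded the ratio of the two probability mass functions by $(1-\max_jp_j)^{-1}$. These results do not control which pixels are occupied. For equal probabilities on a regular grid in $[0,1]$, Xia and Zhang [18] compared the occupied sites with the same number of independent uniform points.

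The second and third terms of (1) raise a different difficulty. At a fixed resolution they typically increase with the window until the bound is vacuous.

We determine the optimal constants in (1), and identify the part of the error that really depends on window size.

## 2. Summary of findings

### 2.1. Constants

Inequality (1) holds with every coefficient equal to 1, and each coefficient is then optimal (Theorem 1). The substance lies in the last term: a Bernoulli process with arbitrary probabilities is within $d_2$-distance $\max_jp_j$ of the Poisson process with the same mean. The proof uses two couplings and an inequality for Bernoulli sums in place of Stein's method.

### 2.2. Window size

Up to a remainder, $d_2$ is determined within a factor of 2 by the error in the distribution of the total count and the error in the normalised intensity (Theorem 2). The remainder is small when pixels and presence probabilities are small, the expected number of occupied pixels is bounded away from zero, and the expected number of surplus points is small in comparison. The number of pixels with several points may be arbitrarily large. Under these conditions we obtain a necessary and sufficient criterion for Poisson approximation (Corollary 3).

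### 2.3. Logistic regression

For logistic regression on growing windows, with independent pixel counts and under regularity conditions, Theorem 4 gives the distance up to $o(1)$. In the planar setting of the abstract, the exact requirement is $\delta=o(|W|^{-1/4})$. There the right side of (1) tends to zero only if $\delta=o(|W|^{-1/2})$.

### 2.4. Plan of paper

Section 3 fixes notation and Section 4 states the results. Examples establishing sharpness appear in Section 5, followed by conclusions in Section 6. The remaining proofs are in Appendix A.

## 3. Definitions

The window $W\subset\mathbb R^d$ is compact. A *pixel grid* partitions it into measurable sets $S_1,\dots,S_J$, whose largest diameter is $\delta$. For a finite point process $\boldsymbol X$ on $W$, not necessarily simple, put

$$
N_j=\boldsymbol X(S_j),\qquad Y_j=\mathbb I\{N_j>0\},\qquad p_j=\mathbb EY_j,\qquad p=\max_jp_j,\qquad \mu=\sum_jp_j .
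$$

There are $N=\sum_jN_j$ points, $M=\sum_jY_j$ occupied pixels, and $K=N-M$ *surplus points*. For a finite measure $\boldsymbol\lambda$ on $W$, put

$$
\lambda_j=\boldsymbol\lambda(S_j),\qquad \Lambda=\boldsymbol\lambda(W),\qquad \Delta=\sum_j|\lambda_j-p_j|.
$$

Let $d_0(u,v)=\min(1,\|u-v\|)$. Two patterns of different sizes are at $d_1$-distance 1. For patterns of equal size, $d_1$ is the smallest average $d_0$-distance over all matchings, and is zero for two empty patterns. Write $\mathcal F_2$ for the functions that are 1-Lipschitz for $d_1$. Then

$$
d_2(P,Q)=\sup_{f\in\mathcal F_2}\Big|\int f\,\mathrm dP-\int f\,\mathrm dQ\Big|=\min_{\boldsymbol X\sim P,\ \boldsymbol X'\sim Q}\mathbb E\,d_1(\boldsymbol X,\boldsymbol X').
$$

We abbreviate

$$
D=d_2(\mathscr L(\boldsymbol X),\mathrm{Pois}(\boldsymbol\lambda)),\qquad \tau=d_{\mathrm{TV}}(\mathscr L(N),\mathrm{Pois}(\Lambda)).
$$

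Indicators of events determined by the total count belong to $\mathcal F_2$, so $D\ge\tau$.

Finally, $d_{\mathrm W}$ is the Wasserstein distance for $d_0$ between probability measures on $W$, and $H$ is Shannon entropy with natural logarithms. We set $K/N=0$ when $N=0$.

## 4. Poisson process approximation

### 4.1. A general bound with optimal constants

**Theorem 1.** *Suppose $Y_1,\dots,Y_J$ are independent. For every finite measure $\boldsymbol\lambda$ on $W$,*

$$
D\le\delta+\mathbb P\{\exists j:N_j>1\}+\Delta+p. \tag{2}
$$

*None of the four coefficients can be replaced by a smaller constant, however much the other three are increased. If $\Lambda,\mu>0$, the term $\Delta$ may be replaced by*

$$
|\sqrt\Lambda-\sqrt\mu|+\Delta/\max(\Lambda,\mu). \tag{3}
$$

The bounds are proved in Appendix A.5, and optimality in Section 5.1. Refinement (3) is an elementary comparison of two Poisson processes, of a kind found in Brown and Xia [6].

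### 4.2. Upper and lower bounds for arbitrary windows

**Theorem 2.** *Suppose $Y_1,\dots,Y_J$ are independent and $\Lambda,\mu>0$. Let $\nu$ be any probability measure on $W$ with $\nu(S_j)=p_j/\mu$ for all $j$, and put*

$$
\omega=(1-e^{-\Lambda})\,d_{\mathrm W}(\nu,\boldsymbol\lambda/\Lambda),\qquad
\varepsilon=\delta+p+\mathbb E\frac KN+\sqrt{\frac{H(K)}\mu}.
$$

*Then*

$$
\max(\tau,\ \omega-\varepsilon)\le D\le\tau+\omega+\varepsilon. \tag{4}
$$

The proof is in Appendix A.5. For processes of independent, identically distributed points, Schuhmacher and Xia [15, Section 4.3] gave bounds of this shape in a related metric. Theorem 2 allows the surplus points to depend arbitrarily on the whole pattern. Their number can then reveal information about the locations of the other points. This is why an entropy appears, and Section 5.3 shows that it cannot be omitted.

**Corollary 3.** *Consider a sequence of windows, grids, processes and measures satisfying the assumptions of Theorem 2. Suppose*

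$$
\delta\to0,\qquad p\to0,\qquad \mathbb EK/\mu\to0,\qquad \liminf\mu>0.
$$

*Then $\varepsilon\to0$. Consequently $D\to0$ if and only if $\tau\to0$ and $\omega\to0$.*

No relation between window size and pixel size is assumed.

### 4.3. Spatial logistic regression

Fix $\boldsymbol\beta\in\mathbb R^k$ and a bounded measurable covariate $\boldsymbol Z:\mathbb R^d\to\mathbb R^k$. Let $\boldsymbol\lambda$ have density $\exp(\boldsymbol\beta^{\mathrm T}\boldsymbol Z(u))$ on $W$. Suppose the pixels have a common volume $a>0$, and let $\boldsymbol z_j$ be the average of $\boldsymbol Z$ over $S_j$. The mean squared variation of the predictor within pixels is

$$
\eta=\frac1{|W|}\sum_j\int_{S_j}\big(\boldsymbol\beta^{\mathrm T}(\boldsymbol Z(u)-\boldsymbol z_j)\big)^2\,\mathrm du .
$$

**Theorem 4.** *In this setting, consider a sequence with $|W|\to\infty$, $\delta\to0$ and $\eta\to0$. Suppose the counts $N_j$ are independent, with*

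$$
\log\frac{p_j}{1-p_j}=\log a+\boldsymbol\beta^{\mathrm T}\boldsymbol z_j,\qquad \sum_j\mathbb E[N_j^2\,\mathbb I\{N_j>1\}]=o(|W|).
$$

*Then, with $\Phi$ the standard normal distribution function,*

$$
D=2\Phi\Big(\frac{|\mathbb EN-\Lambda|}{2\sqrt\Lambda}\Big)-1+o(1). \tag{5}
$$

*If every pixel holds at most one point, then $D\to0$ if and only if $(a+\eta)\sqrt{|W|}\to0$.*

The proof is in Appendix A.6. For Lipschitz covariates $\eta=O(\delta^2)$, so for square pixels in the plane the last condition becomes $\delta=o(|W|^{-1/4})$.

Multiple points can improve the approximation. Suppose $\eta=0$ and the counts are geometric, $\mathbb P\{N_j=n\}=(1-p_j)p_j^n$. Then $\mathbb EN=\Lambda$, and (5) gives $D\to0$ however fast the window grows.

## 5. Theoretical examples

### 5.1. Optimality of the constants

In each example below, one term of (2) is asymptotic to $D$ and the others are $o(D)$. In the last three, $W=[0,1]$ is divided into $J$ equal intervals. Throughout, $J\to\infty$.

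*First term.* Divide the unit square into $J$ equal vertical strips, with $p_j=J^{-1/2}$. An occupied strip has one point on its bottom edge, while $\boldsymbol\lambda$ puts mass $p_j$ on its top edge. Then $\delta\to1$ and $D\ge1-e^{-\sqrt J}$.

*Second term.* Take $p_j=\lambda_j=J^{-1/2}$, with two points in each occupied pixel. Then $N/\Lambda\to2$ in probability, so $\tau\to1$.

*Third term.* Let $\boldsymbol X$ be empty and $\Lambda=J^{-1/2}$. Then $D=1-e^{-\Lambda}\sim\Delta$.

*Fourth term.* Put exactly one point in each pixel and take $\lambda_j=1$. Then $\tau\to1=p$.

### 5.2. Small presence probabilities

The last example has $p=1$, but little can be gained by restricting to small $p$. Let $W$ consist of $J$ points at mutual distance at least 1, each forming a pixel, with $N_j=Y_j$ and $p_j=\lambda_j=p$.

Let $c(\boldsymbol x)$ be the fraction of surplus points in $\boldsymbol x$, and let $A$ be the set of counts that are more probable for $\boldsymbol X$ than for the Poisson process. The function

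$$
f(\boldsymbol x)=(1-\sqrt p)\,\mathbb I\{\boldsymbol x(W)\in A\}+(\sqrt p-c(\boldsymbol x))^+
$$

belongs to $\mathcal F_2$. We have $c(\boldsymbol X)=0$, whereas for the Poisson process $c\to1-(1-e^{-p})/p$ in probability as $J\to\infty$. By the local limit theorem, $\tau$ tends to the total variation distance between centred normal laws with variances $1-p$ and $1$. Expanding in $p$ gives

$$
\liminf_{p\to0}\ \liminf_{J\to\infty}\ D/p\ \ge\ \tfrac12+(2\pi e)^{-1/2}>0.74 .
$$

### 5.3. Necessity of the entropy term

Fix $r\ge2$. Let $W$ consist of $2^r$ unit intervals at mutual distance at least 1, labelled by binary strings with digits indexed by $0,\dots,r-1$. Use equal pixels and equal presence probabilities, with $\mu\to\infty$ and $\delta+p=O(1/\mu)$. Let $A_i(\boldsymbol x)$ be the fraction of points whose label has digit $i$ equal to 1, taking the value $1/2$ for the empty pattern.

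Put one point in each occupied pixel. Let $I$ maximise $A_i$ for this pattern, with ties broken at random. If $M>0$, add $K\in\{0,\dots,r-1\}$ points to occupied pixels so that $N\equiv I\pmod r$. By symmetry, $K$ is uniform given any positive value of $M$.

Take $\nu$ and $\boldsymbol\lambda$ uniform, with $\Lambda=\mu+(r-1)/2$. Then $\omega=0$ and $\mathbb E[K/N]=O(1/\mu)$.

Also $\tau=O(1/\mu)$. Indeed, $M$ is within $p$ of $\mathrm{Pois}(\mu)$ in total variation. The uniform law on $\{0,\dots,r-1\}$ and $\mathrm{Pois}((r-1)/2)$ have equal means and finite variances, so they differ by the second difference of a summable sequence. The second differences of the $\mathrm{Pois}(\mu)$ probabilities have $\ell^1$-norm $O(1/\mu)$, and convolution gives the claim.

The function $f(\boldsymbol x)=A_{\boldsymbol x(W)\bmod r}(\boldsymbol x)$ lies in $\mathcal F_2$ and has Poisson mean $1/2$. Before the surplus points are added, the variables $2\sqrt\mu(A_i-1/2)$ have bounded second moments and converge jointly to independent standard normals. If $m_r$ is the expected maximum of $r$ such normals, it follows that

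$$
D\ge\frac{m_r+o(1)}{2\sqrt\mu}.
$$

Since $H(K)\le\log r$ and $m_r\sim\sqrt{2\log r}$, the coefficient of the entropy term in (4) cannot be lowered below $1/\sqrt2$.

## 6. Conclusions

Under independence of the presence indicators, the best constants in (1) are all 1. In a large window with small pixels and small presence probabilities, multiple occupancy need only be rare relative to the number of occupied pixels. What remains to be checked is the distribution of the total count and the normalised intensity.

We have not determined the best coefficient of $p$ in the limit $p\to0$; it lies between $\frac12+(2\pi e)^{-1/2}$ and 1. When the $p_j$ are very unequal, the Stein estimate quoted in Section 1 may be smaller than $p$, and can be used in its place in (2).

## Appendix A: Proofs

### A.1. Conditional Bernoulli distributions

Regard count vectors as patterns on $\{1,\dots,J\}$ with the discrete metric, and write $d_1^\#,d_2^\#$ for the resulting distances. The central result is the following.

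**Proposition 5.** *Let $Y=(Y_1,\dots,Y_J)$ have independent Bernoulli coordinates, with $\mu>0$.*

*(a) The $d_2^\#$-distance between $\mathscr L(Y)$ and $\bigotimes_j\mathrm{Pois}(p_j)$ is at most $p$.*

*(b) One can couple $Y$ with independent labels $L_1,L_2,\dots$ of law $(p_j/\mu)_j$, the sequence being independent of $M$, so that the expected $d_1^\#$-distance between $Y$ and the pattern of $L_1,\dots,L_M$ is at most $p$.*

The proof occupies A.1–A.4. Labels with $p_j=0$ can be discarded and the case $p=1$ is trivial, so assume $0<p_j<1$. Put $q=1-p$, $q_j=1-p_j$ and $w_j=p_j/q_j$, and define

$$
b_n=\mathbb P\{M=n\},\qquad \pi_n=\frac{e^{-\mu}\mu^n}{n!},\qquad \rho_n=\frac{b_n}{\pi_n},\qquad s_n=\frac{\rho_n}{\rho_{n-1}}=\frac{nb_n}{\mu b_{n-1}}.
$$

Thus $\rho_{J+1}=s_{J+1}=0$. Superscripts, as in $b^j_n$ and $b_n^{ij}$, indicate coordinates left out of the sum. Directly from the definitions,

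$$
\rho_0\le1,\qquad 1\le s_1=\frac1\mu\sum_jw_j\le\frac1q,\qquad \sum_{n=0}^Jb_ns_{n+1}=1. \tag{6}
$$

Let $B_n$ be the law of $Y$ given $M=n$. Let $R_n$ be the multinomial law with $n$ trials and probabilities $p_j/\mu$; this is the law of the Poisson vector given its total. We use two classical facts, both valid for any subfamily of the coordinates.

* **(F1)** The ratios $nb_n/b_{n-1}$ decrease in $n$, by Newton's inequalities (see [7, Proposition 2]). Hence $s_n$ decreases and $(b_n)$ is log-concave.
* **(F2)** The laws $B_{n-1}$ and $B_n$ can be coupled so that the first pattern is contained in the second. This is the coupling form of Efron's monotonicity theorem [8]; see also [4].

For measures $P,Q$ of equal mass on patterns of size $n$, let $T(P,Q)$ be the optimal transport cost, where the cost between two patterns is the least number of points that must be moved. This is $n\,d_1^\#$. Adding an independent point to both patterns does not increase $T$.

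### A.2. An inequality for the total count

**Lemma 6.** *For $1\le n\le J$ we have $\rho_0\rho_n^{\,n-1}\le1$. Equivalently, $(s_1\cdots s_n)^{1/n}\ge\rho_n$.*

*Proof.* The case $n=1$ is in (6), so let $n\ge2$. Put $F=\prod_j(1+w_j)$ and let $\sigma_n$ be the $n$th elementary symmetric polynomial in the $w_j$. Since $\rho_0=e^\mu/F$ and $\rho_n=\rho_0\,n!\,\sigma_n/\mu^n$, the claim reads

$$
(n!\,\sigma_n)^{(n-1)/n}\le Fe^{-\mu}\mu^{n-1}.
$$

Replace every $w_j$ by $tw_j$, changing $p_j$ and $\mu$ accordingly. The logarithm of the ratio of the right side to the left has derivative $(\mu-n+1)\sum_jp_j^2/\mu$ with respect to $\log t$. As $t$ increases, $\mu$ increases from 0 to $J$, so the ratio is smallest when $\mu=n-1$. It therefore suffices to prove, for all $w_j\ge0$, that

$$
(n!\,\sigma_n)^{(n-1)/n}\le F\,\big((n-1)/e\big)^{n-1}. \tag{7}
$$

We vary two coordinates at a time, in the manner of Hoeffding [9]. On the compact set where $F$ is fixed, choose a maximiser of $\sigma_n$ with as few nonzero coordinates as possible. Suppose that two of them, $w_1$ and $w_2$, are unequal. With $w_1+w_2+w_1w_2$ and the other coordinates fixed, $\sigma_n$ is affine in $w_1w_2$. This product ranges over an interval whose endpoints correspond to $w_1w_2=0$ and $w_1=w_2$. An interior maximum forces the affine function to be constant, so one coordinate can be made zero, a contradiction.

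We may thus assume that $m$ coordinates equal $w>0$ and the rest vanish. We may also assume $m\ge n$, since otherwise $\sigma_n=0$. Put $l=m-n+1$. Because

$$
\min_{w>0}\frac{(1+w)^m}{w^{n-1}}=\frac{m^m}{(n-1)^{n-1}\,l^{\,l}},
$$

inequality (7) reduces to

$$
\frac{n-1}n\sum_{i=l}^m\log i\le\int_l^m\log x\,\mathrm dx .
$$

By concavity, the integral is at least $\sum_{i=l}^m\log i-\frac12(\log l+\log m)$. Again by concavity, $\frac12(\log l+\log m)\le\frac1n\sum_{i=l}^m\log i$. This proves the inequality. ∎

### A.3. Adding one point

**Lemma 7.** *For $1\le k\le J$, put $g_k=1-T(B_{k-1}*R_1,B_k)$. If $s_k\ge2/(2+p)$, then $g_k\ge qs_k$. Otherwise $g_k\ge(3s_k-2)^+$.*

*Proof.* Fact (F2) gives $g_k\ge0$. Write $s=s_k$ and $\kappa=\min(1/s,\,1+p/2)$. We shall show that

$$
T(B_{k-1}*R_1,B_k)\le1-qs+(1-\kappa s). \tag{8}
$$

This suffices. In the first case $\kappa s=1$, and in the second (8) gives $g_k\ge(2-p/2)s-1\ge3s-2$.

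*Step 1: decomposition.* Put

$$
\alpha_j=\frac{p_jb^j_{k-1}}{kb_k},\qquad r_j=\frac{b^j_{k-2}}{b^j_{k-1}},\qquad h_j=\frac{b_{k-1}}{b^j_{k-1}}=q_j+p_jr_j,\qquad c_j=p-p_j .
$$

Then $\sum_j\alpha_j=1$ and $s\alpha_jh_j=p_j/\mu$.

Let $Q_j$ be the law of $Y$ given $M=k$ and $Y_j=1$. Let $Q_j'$ be the law obtained by conditioning on $M=k-1$ and $Y_j=1$, and then adding a second point at $j$. It is not needed when $k=1$. We have

$$
B_k=\sum_j\alpha_jQ_j,\qquad B_{k-1}*R_1=s\sum_j\alpha_j(q_jQ_j+p_jr_jQ_j').
$$

By (F2), $T(Q_j',Q_j)\le1$. Moving every $Q_j'$ to $Q_j$ therefore costs at most

$$
s\sum_j\alpha_jp_jr_j=1-qs-s\sum_j\alpha_jc_j, \tag{9}
$$

and produces the measure $s\sum_j\alpha_jh_jQ_j$.

*Step 2: pairs of labels.* Take $i\ne j$ with $p_i\ge p_j$, and write

$$
x=b^{ij}_{k-2},\qquad y=b^{ij}_{k-1},\qquad u=b^i_{k-1}=q_jy+p_jx,\qquad v=b^j_{k-1}=q_iy+p_ix .
$$

We have $r_j=(q_ix+p_ib^{ij}_{k-3})/v$, so log-concavity gives $r_jy\le x$. Since $v-u=(p_i-p_j)(x-y)$, we obtain

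$$
h_jy\le u,\qquad r_j\ge\frac{q_ix}v,\qquad h_i-h_j=(p_i-p_j)(x-y)\frac{h_j}u. \tag{10}
$$

The event $\{Y_i=Y_j=1\}$ has probability $p_jx/u$ under $Q_i$, and probability $p_ix/v\ge p_jx/u$ under $Q_j$. The two conditional laws on this event agree. The rest of $Q_i$ has mass $q_jy/u$, and consists of a point at $i$ together with a conditional Bernoulli pattern of size $k-1$ outside $\{i,j\}$. It can be carried to the part of $Q_j$ with $Y_i=0$ by moving $i$ to $j$. By (F2), it can be carried to the part with $Y_i=1$ by moving one of the other points to $j$. Hence

$$
T(Q_i,Q_j)\le q_jy/u\le1. \tag{11}
$$

*Step 3: transfers.* Call $j$ a *donor* if $h_j>\kappa$ and a *recipient* if $h_j<\kappa$. Since $\sum_j\alpha_jh_j=1/s\ge\kappa$, mass can be moved between the components $Q_j$ so that each recipient receives $s\alpha_j(\kappa-h_j)$ and each donor gives at most $s\alpha_j(h_j-\kappa)$.

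By (10), the two ends of a transfer have different presence probabilities. Charge its cost to the end with the smaller probability. We claim that label $j$ is charged at most $s\alpha_jc_j$ in total. Suppose it is charged for a transfer with $i$, so that $0<p_i-p_j\le c_j$.

If $j$ is a donor, (10) gives

$$
h_j-\kappa\le h_j-h_i\le c_j\,yh_j/u\le c_j,
$$

and the claim follows from (11).

If $j$ is a recipient, then $h_j<\kappa<h_i$, so $x>y$. By (11), it is enough to show, for each such $i$, that

$$
\Gamma:=(\kappa-h_j)\,q_jy/u\le c_j .
$$

The inequalities $\kappa<h_i$ and $\kappa\le1+p/2$ give, respectively,

$$
\Gamma\le c_j\,\frac{q_jh_j\,y(x-y)}{u^2}, \tag{12}
$$

$$
\kappa-h_j\le\tfrac12c_j+p_j\big(\tfrac32-r_j\big). \tag{13}
$$

There are four cases.

1. If $r_j\ge3/2$, then (13) gives $\Gamma\le c_j/2$.
2. If $r_j<3/2$ and $p_j\ge1/4$, then $q_jh_j\le(1-p_j)(1+p_j/2)\le1$. Also $u^2=(y+p_j(x-y))^2\ge4p_jy(x-y)\ge y(x-y)$. So (12) gives $\Gamma\le c_j$.
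3. If $x\le2u$, then $q_j(x-y)=x-u\le u$. As $h_jy\le u$, (12) again gives $\Gamma\le c_j$.
4. In the remaining case, $p_j<1/4$ and $u<x/2$. Then $v\le x(\frac12+c_j)$ and $q_i\ge\frac34-c_j$, so (10) yields
$$
r_j\ge\frac{3/4-c_j}{1/2+c_j}\ge\frac32-5c_j .
$$
Moreover $q_jy/u=1-p_jx/u\le1-2p_j$. By (13),
$$
\Gamma\le c_j\big(\tfrac12+5p_j\big)(1-2p_j)\le\tfrac9{10}c_j .
$$

This proves the claim, so the transfers cost at most $s\sum_j\alpha_jc_j$.

After the transfers, the measure is $\kappa sB_k$ plus a nonnegative combination of the $Q_j$ of mass $1-\kappa s$. By (11), the latter can be moved to $(1-\kappa s)B_k$ at cost at most $1-\kappa s$. Adding these two costs to (9) proves (8). ∎

### A.4. Proof of Proposition 5

Let $V_n=n-T(B_n,R_n)$, the largest expected number of common points under a coupling of $B_n$ and $R_n$. We prove that

$$
V_n\ge qn\max(s_{n+1},\rho_{n+1}),\qquad 1\le n\le J. \tag{14}
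$$

*The bound by $s_{n+1}$.* We use successive maximal couplings, a device familiar from Marton [10]. List the points of a pattern of law $B_n$ in uniformly random order $I_1,\dots,I_n$. Condition on the first $k<n$ of them, forming a set $A$. The remaining points are a conditional Bernoulli pattern of size $n-k$ on $A^c$.

For $j\notin A$, let $\gamma_j$ be the probability that $j$ is absent from a conditional Bernoulli pattern of size $n-k-1$ on $A^c$. Pattern probabilities are proportional to products of the $w_j$, so

$$
\mathbb P\{I_{k+1}=j\mid I_1,\dots,I_k\}=\frac{w_j\gamma_j}{\sum_{i\notin A}w_i\gamma_i}\ge\frac q\mu w_j\gamma_j .
$$

Also $p_j/\mu\ge qw_j\gamma_j/\mu$. Given the past of both sequences, couple $I_{k+1}$ maximally with a label $L_{k+1}$ of law $(p_j/\mu)_j$. The labels so obtained are independent.

By (F2), $\gamma_j$ is at least the conditional probability that $Y_j=0$. Therefore

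$$
\mathbb P\{I_{k+1}=L_{k+1}\}\ge\frac q\mu\,\mathbb E\Big[\sum_jw_j(1-Y_j)\,\Big|\,M=n\Big]=\frac q\mu\sum_j\frac{p_jb_n^j}{b_n}=qs_{n+1}. \tag{15}
$$

Summing over $k$ gives $V_n\ge qns_{n+1}$.

*The bound by $\rho_{n+1}$.* The triangle inequality through $B_{n-1}*R_1$ gives $V_n\ge V_{n-1}+g_n$, with $V_0=0$. Let $n_1$ be the largest index with $s_{n_1}\ge2/(2+p)$; it exists by (6).

Put $G_n=(s_1\cdots s_n)^{1/n}$, which decreases in $n$. For $n\le n_1$, Lemma 7, the arithmetic–geometric mean inequality and Lemma 6 give

$$
V_n\ge q\sum_{k\le n}s_k\ge qnG_n\ge qn\max(\rho_n,\rho_{n+1}). \tag{16}
$$

For $n>n_1$ we use induction. Put $t=s_n^2$ if $n=n_1+1$, and $t=s_n$ otherwise. In the first case (16), and in the second the induction hypothesis, give

$$
q\rho_{n+1}\le t\,V_{n-1}/(n-1),
$$

because $s_{n+1}\le s_n$. Since $V_{n-1}\le n-1$, it follows that

$$
qn\rho_{n+1}-V_{n-1}\le(nt-n+1)^+ .
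$$

Recall that $s_n<1$. In the first case $n\ge2$, so the right side is at most $(2s_n^2-1)^+\le(3s_n-2)^+$. In the second case $n\ge3$, and it is again at most $(3s_n-2)^+$. By Lemma 7 it is at most $g_n$, which completes the proof of (14).

*Part (a).* Couple the two totals maximally. When both equal $n$, couple $B_n$ and $R_n$ optimally. Since $\pi_n\rho_{n+1}=b_ns_{n+1}$, inequality (14) gives

$$
\min(b_n,\pi_n)\,V_n/n\ge q\,b_ns_{n+1}.
$$

By (6), also $\min(b_0,\pi_0)=b_0\ge qb_0s_1$. Under this coupling, therefore,

$$
1-\mathbb E\,d_1^\#= b_0+\sum_{n=1}^J\min(b_n,\pi_n)\frac{V_n}n\ge q\sum_{n=0}^Jb_ns_{n+1}=q .
$$

*Part (b).* Given $M=n$, use the coupling in (15) and append further independent labels. The law of the sequence does not depend on $n$. The expected value of $1-d_1^\#$ is at least $b_0+q\sum_{n\ge1}b_ns_{n+1}\ge q$. ∎

### A.5. Poisson process approximation for general models

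*Proof of the bounds in Theorem 1.* If the count vectors of two patterns are at $d_1^\#$-distance $t$, the patterns are at $d_1$-distance at most $t+\delta$. Any coupling of count vectors extends to the processes through their conditional distributions. Hence

$$
D\le\delta+d_2^\#\Big(\mathscr L((N_j)_j),\ \bigotimes_j\mathrm{Pois}(\lambda_j)\Big).
$$

Replacing $(N_j)$ by $(Y_j)$ costs at most $\mathbb P\{\exists j:N_j>1\}$. Replacing $(Y_j)$ by independent $\mathrm{Pois}(p_j)$ variables costs at most $p$, by Proposition 5(a). Changing the means from $p_j$ to $\lambda_j$ costs at most $\Delta$, by coordinatewise coupling. This proves (2).

For the last change we may instead couple the totals, and then the individual labels. The totals have Hellinger affinity $\exp(-\frac12(\sqrt\Lambda-\sqrt\mu)^2)$, so their total variation distance is at most $|\sqrt\Lambda-\sqrt\mu|$. The label distributions are at total variation distance at most

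$$
1-\frac{\sum_j\min(\lambda_j,p_j)}{\max(\Lambda,\mu)}\le\frac\Delta{\max(\Lambda,\mu)} . \tag{17}
$$

This gives (3). ∎

*Proof of Theorem 2.* Let $\boldsymbol X^\circ$ consist of independent points of law $\nu$, their number being independent of them and distributed as $N$. We first show that

$$
d_2(\mathscr L(\boldsymbol X),\mathscr L(\boldsymbol X^\circ))\le\varepsilon. \tag{18}
$$

Start from Proposition 5(b). Give each label $L_i$ a position $U_i$, drawn independently from $\nu$ conditioned on that pixel. Draw $\boldsymbol X$ from its conditional law given $Y$. The $U_i$ are independent with law $\nu$. They are independent of $M$, but possibly not of $N$.

For $f\in\mathcal F_2$, let $f_n$ be its value on the pattern $U_1,\dots,U_n$, and put $\xi_n=f_n-\mathbb Ef_n$. Then

$$
\mathbb Ef(\boldsymbol X)-\mathbb Ef(\boldsymbol X^\circ)=\mathbb E[f(\boldsymbol X)-f_N]+\mathbb E\xi_N .
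$$

Matching points within pixels shows that the first term is at most $\delta+p+\mathbb E[K/N]$.

The second term is a selection bias, which we bound by entropy as in Russo and Zou [14]. It receives no contribution from $\{M=0\}$. Changing one $U_i$ changes $f_n$ by at most $1/n$, so the bounded differences inequality [11] gives $\mathbb Ee^{t\xi_n}\le e^{t^2/(8n)}$. For $m\ge1$, put $\theta_{mk}=\mathbb P\{K=k\mid M=m\}$. Since the $U_i$ are independent of $M$, Jensen's inequality gives

$$
t\,\mathbb E[\xi_{m+k}\mid M=m,K=k]\le\frac{t^2}{8m}+\log\frac1{\theta_{mk}} .
$$

Optimising over $t>0$ bounds the conditional mean by $\sqrt{\log(1/\theta_{mk})/(2m)}$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\xi_N\le\Big(H(K\mid M)\ \mathbb E\frac{\mathbb I\{M>0\}}{2M}\Big)^{1/2}.
$$

Now $H(K\mid M)\le H(K)$, and

$$
\mathbb E\frac{\mathbb I\{M>0\}}{2M}\le\mathbb E\frac1{M+1}=\int_0^1\prod_j(1-p_jt)\,\mathrm dt\le\frac1\mu. \tag{19}
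$$

As $\mathcal F_2$ is closed under change of sign, (18) follows.

Couple the totals of $\boldsymbol X^\circ$ and the Poisson process maximally. When they agree, couple the points in pairs optimally for $d_{\mathrm W}$. This shows that $d_2(\mathscr L(\boldsymbol X^\circ),\mathrm{Pois}(\boldsymbol\lambda))\le\tau+\omega$.

For the reverse direction, let $\phi$ be 1-Lipschitz for $d_0$. Let $f(\boldsymbol x)$ be the average of $\phi$ over $\boldsymbol x$, with $f(\emptyset)=\int\phi\,\mathrm d\nu$. Then $f\in\mathcal F_2$, and its Poisson mean exceeds $\mathbb Ef(\boldsymbol X^\circ)$ by $(1-e^{-\Lambda})\int\phi\,\mathrm d(\boldsymbol\lambda/\Lambda-\nu)$. By duality, the same distance is at least $\omega$. Together with (18) and $D\ge\tau$, this proves (4). ∎

*Proof of Corollary 3.* When $M>0$ we have $K/(M+K)\le\frac12\sqrt{K/M}$. Thus (19) gives $\mathbb E[K/N]\le\sqrt{\mathbb EK/(2\mu)}\to0$. The geometric law maximises entropy for a given mean $m=\mathbb EK$, so

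$$
H(K)\le\log(1+m)+m\log(1+1/m)\le2\sqrt m .
$$

Hence $H(K)/\mu\to0$ and $\varepsilon\to0$. Now apply (4). ∎

### A.6. Poisson process approximation for spatial logistic regression

*Proof of Theorem 4.* Put $\ell_j=\exp(\boldsymbol\beta^{\mathrm T}\boldsymbol z_j)$ and $\psi_j=\boldsymbol\beta^{\mathrm T}(\boldsymbol Z-\boldsymbol z_j)$. Since $\psi_j$ integrates to zero over $S_j$,

$$
\lambda_j-p_j=\ell_j\int_{S_j}(e^{\psi_j}-1-\psi_j)\,\mathrm du+\frac{a^2\ell_j^2}{1+a\ell_j}.
$$

Both terms are nonnegative. As $\boldsymbol Z$ is bounded and $a\to0$, we obtain

$$
\Lambda\asymp|W|,\qquad p=O(a),\qquad \Delta=\Lambda-\mu\asymp(a+\eta)|W| . \tag{20}
$$

Choose $\nu$ proportional to $\boldsymbol\lambda$ within each pixel. Then $\omega\le\Delta/\Lambda\to0$ by (17). Also $\mathbb EK=o(\mu)$, so Corollary 3 and (4) give $D=\tau+o(1)$.

To evaluate $\tau$, let $\mathcal H$ be the $\sigma$-algebra generated by the variables $N_j\mathbb I\{N_j>1\}$, and let $N'$ be their sum. Given $\mathcal H$, the variable $N-N'$ is a sum of independent Bernoulli variables with probabilities $p_j'=\mathbb P\{N_j=1\mid N_j\le1\}\le p$. Call its conditional mean $\mu'$. By Proposition 5(a), its conditional law is within $p$ of $\mathrm{Pois}(\mu')$ in total variation.

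The variables $\mathbb E[N_j\mid\mathcal H]=p_j'+(N_j-p_j')\mathbb I\{N_j>1\}$ are independent. Their sum $N'+\mu'$ therefore has mean $\mathbb EN$ and variance $o(\Lambda)$. Moreover $\mathbb EN'=o(\Lambda)$ and $\mathbb EN\sim\Lambda$. Thus, in probability,

$$
\mu'/\Lambda\to1,\qquad (N'+\mu'-\mathbb EN)/\sqrt\Lambda\to0 .
$$

Add an independent uniform variable on $(0,1)$ to $N$ and to a $\mathrm{Pois}(\Lambda)$ variable. This leaves $\tau$ unchanged. By the local limit theorem for Poisson laws and Scheffé's lemma, applied conditionally on $\mathcal H$ in the first case, the resulting laws are within $o(1)$ in total variation of normal laws with variance $\Lambda$ and means $\mathbb EN$ and $\Lambda$. The distance between these normal laws is the main term of (5).

If every pixel holds at most one point, then $\mathbb EN=\mu$, and the final assertion follows from (20). ∎

## References

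[1] A. Baddeley, M. Berman, N.I. Fisher, A. Hardegen, R.K. Milne, D. Schuhmacher, R. Shah and R. Turner. Spatial logistic regression and change-of-support in Poisson point processes. *Electronic Journal of Statistics*, 4:1151–1201, 2010.

[2] A.D. Barbour and T.C. Brown. Stein's method and point process approximation. *Stochastic Processes and their Applications*, 43:9–31, 1992.

[3] A.D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95:473–480, 1984.

[4] E. Broman, T. van de Brug, W. Kager and R. Meester. Stochastic domination and weak convergence of conditioned Bernoulli random vectors. arXiv:1109.5845, 2011.

[5] T.C. Brown, G.V. Weinberg and A. Xia. Removing logarithms from Poisson process error bounds. *Stochastic Processes and their Applications*, 87:149–165, 2000.

[6] T.C. Brown and A. Xia. On metrics in point process approximation. *Stochastics and Stochastics Reports*, 52:247–263, 1995.

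[7] L. Dümbgen and J.A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. *Statistics and Probability Letters*, 165, 2020. arXiv:1910.03444.

[8] B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 36:272–279, 1965.

[9] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27:713–721, 1956.

[10] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[14] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *Proceedings of AISTATS*, 2016.

[15] D. Schuhmacher and A. Xia. A new metric between distributions of point processes. *Advances in Applied Probability*, 40:651–672, 2008.

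[16] A. Xia. On the rate of Poisson process approximation to a Bernoulli process. *Journal of Applied Probability*, 34:898–907, 1997.

[17] A. Xia. Stein's method and Poisson process approximation. In *An Introduction to Stein's Method*, pages 115–181. Singapore University Press, 2005.

[18] A. Xia and F. Zhang. A polynomial birth–death point process approximation to the Bernoulli process. *Stochastic Processes and their Applications*, 118:1254–1263, 2008.
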